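# Low-Rank Approximations with Sparse Factors: Error Analysis for Large Ranks and Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm SLRA of Zhang, Zha and Simon builds a rank-$k$ approximation by deflation, sparsifying the largest singular vectors with a tolerance $\epsilon$ at each step. We strengthen their Frobenius norm error bound and, for $\epsilon\le1/3$, we bound every singular value of the residual. No gaps are assumed, and the singular vectors may be inexact. Suppose that the rank is at least $2k$, that $j^\alpha\sigma_j$ is nondecreasing up to the rank for some $\alpha>1/2$, and that $\epsilon$ is small in terms of $\alpha$. Then the Frobenius error is optimal within a factor $1+O(\epsilon^{1/\alpha})$, uniformly in $k$. In every unitarily invariant norm the factor is at most $(1+O(\epsilon^{2/(2\alpha+1)}))\,k^{O(\epsilon^2/\ln(1/\epsilon))}$. When any entries within the tolerance may be discarded, the exponents $1/\alpha$ and $2/(2\alpha+1)$ are best possible, and we give Frobenius and spectral norm lower bounds for every prescribed spectrum. When the singular vectors may be inexact, the slowly growing power of $k$ is also necessary.

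## 1. Introduction

We study how much accuracy is lost when a matrix $A\in\mathbb R^{m\times n}$ is approximated by a low-rank matrix with sparse factors. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros. The benchmark is the truncated singular value decomposition (SVD) with $k$ terms, denoted by $\mathrm{best}_k(A)$.

**THEOREM 1.1** (Eckart, Young, Mirsky; see [2]). *In every unitarily invariant norm, $\mathrm{best}_k(A)$ minimizes $|||A-B|||$ over matrices $B$ of rank at most $k$. The singular values of $A-\mathrm{best}_k(A)$ are $\sigma_{k+1},\sigma_{k+2},\dots$.*

The factors of $\mathrm{best}_k(A)$ are usually dense. Algorithm SLRA of Zhang, Zha and Simon [12] obtains sparse factors by discarding entries of singular vectors, subject to a tolerance $\epsilon$. Let $A_k$ be its residual after $k$ steps. For exactly computed singular vectors and $\epsilon^2<1/3$, their main result [12, Theorem 3.7] is

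$$\|A_k\|_F\le\sqrt{1+b_k\epsilon}\,\|A-\mathrm{best}_k(A)\|_F,\qquad b_k=\frac{\sum_{j\le k}\sigma_j\sigma_{j+1}}{\sum_{j>k}\sigma_j^2}+O(\epsilon).\tag{1.1}$$

This bound keeps the errors of the first steps forever, so it deteriorates as $k$ grows. For $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$, the leading term of $b_k$ is at least of order $k^{2\alpha-1}$. The authors of [12] observed, without proof, that later steps seem to correct earlier errors. They also asked for an analysis in other norms.

Our main result, Theorem 3.4, addresses both points. Put $\tau=4\epsilon^2(1-\epsilon^2)$ and, for a free parameter $\Delta>0$,

$$H_k(\Delta)=\sum_{j=1}^k\sum_{\ell\ge1}\min\Big\{2^\ell,\frac{\tau^\ell\sigma_j^2}{\Delta}\Big\},\qquad h=\lfloor H_k(\Delta)\rfloor.\tag{1.2}$$

For every $A$, every $\epsilon\le1/3$ and every $\Delta$ with $h\le k$, we prove

$$\|A_k\|_F^2\le\sum_{j>k-h}\sigma_j^2+\Delta H_k(\Delta),\qquad \sigma_j^2(A_k)\le\Gamma_k\,(\sigma_{k+j-h}^2+\Delta)\quad(j\ge1).$$

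Thus a large early error costs a limited number of steps and does not remain in the residual. The factor $\Gamma_k$ depends only on $k$ and $\epsilon$. For example, $\Gamma_k<1.15$ when $\epsilon=0.1$ and $k\le1000$.

Section 2 discusses earlier work and recalls the algorithm. Section 3 contains the error analysis. Section 4 derives the self-correction property and the relative error bounds stated in the abstract. Section 5 gives the lower bounds, and Section 6 lists what remains open.

## 2. Sparse low-rank approximation

Approximations with cheaply stored factors were proposed by Kolda and O'Leary [5] and Stewart [8]. The sequel [13] to [12] treats the problem by penalized optimization. Woodruff and Yasuda [11] obtain relative spectral norm error when the leading singular vectors are themselves sparse.

Inexact deflation has also been studied in its own right. The error propagation bounds of Liao, Kim, Barnum and Kyrillidis [7] and of Vandchali, Liao and Kyrillidis [10] depend on spectral gaps. For deflation by orthogonal projection, Allen-Zhu and Li [1, Theorem 4.1] prove gap-free spectral and Schatten norm bounds. They require the component of each vector outside the nearly dominant subspace to be polynomially small in the dimension and in $\sigma_1/\sigma_{k+1}$, which a fixed sparsification tolerance does not provide. SLRA is also an instance of Temlyakov's weak greedy algorithm [9], whose general theory gives Frobenius convergence rates on the nuclear norm ball.

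The closest result we know is that of Jambulapati et al. [4, Theorem 1]. They show by interlacing that deflation by projection captures a fixed fraction of the optimal energy if each step does. Adapted to SLRA, their argument bounds the excess squared Frobenius error by $\tau\sum_{j\le k}\sigma_j^2$. An observation of Gu [3] transfers this to the spectral norm. That bound is of second order in $\epsilon$, but it never falls below $\tau\sigma_1^2$. Our aim is to remove this floor.

**Algorithm SLRA** [12]. Set $A_0=A$. For $i=1,\dots,k$:

1. Compute the largest left and right singular vectors $u,v$ of $A_{i-1}$.
2. Replace subvectors $u_-$ of $u$ and $v_-$ of $v$ by zero, where $\|u_-\|^2+\|v_-\|^2\le2\epsilon^2$. Normalize to get $x_i,y_i$.
3. Set $d_i=x_i^TA_{i-1}y_i$ and $A_i=A_{i-1}-x_id_iy_i^T$.

We call such a sequence, with exact singular vectors, a *truncation run*. As in the hypothesis of (1.1), any choice of discarded entries is allowed.

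Our upper bounds hold more generally. An *$\epsilon$-step* replaces a matrix $R$ by $R'=R-xdy^T$, where $d=x^TRy$ and $x,y$ are unit vectors with

$$\sin^2\angle(x,u)+\sin^2\angle(y,v)\le2\epsilon^2\tag{2.1}$$

for some largest singular triplet $\{u,\sigma,v\}$ of $R$. An *$\epsilon$-run* is a sequence of $\epsilon$-steps. Every truncation run is an $\epsilon$-run, because the two sines equal $\|u_-\|$ and $\|v_-\|$.

## 3. Error analysis

Throughout, $0<\epsilon<1/\sqrt2$, so $1-\tau=(1-2\epsilon^2)^2>0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We use Weyl's inequality [2] in the form

$$\sigma_j(R+E)\ge\sigma_{j+r}(R)\qquad\text{if }\operatorname{rank}E\le r.\tag{3.1}$$

We begin with a single step. For $s\ge0$ let $\nu(R,s)=\#\{j:\sigma_j^2(R)>s\}$. The function $\xi$ below is the spectral shift function, in the sense of Krein [6], between an inexact and an exact step.

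**LEMMA 3.1.** *Let $R\mapsto R'$ be an $\epsilon$-step and $z=\|R\|^2$. Then $d^2\ge(1-\tau)z$, and the function*

$$\xi(s)=\nu(R',s)-\nu(R,s)+\mathbf 1_{s<z}$$

*satisfies $0\le\xi\le2$ and $\int_0^\infty\xi\le\tau z$.*

*Proof.* Let $\theta,\phi\in[0,\pi/2]$ be the angles in (2.1). The matrix $R-u\sigma v^T$ has norm at most $\sigma$ and is annihilated by $u^T$ on the left and by $v$ on the right. Hence $|d|\ge\sigma\cos(\theta+\phi)$. Since

$$\cos(\theta+\phi)\cos(\theta-\phi)=1-\sin^2\theta-\sin^2\phi\ge1-2\epsilon^2>0,$$

we get $|d|\ge(1-2\epsilon^2)\sigma$.

By (3.1), $|\nu(R',s)-\nu(R,s)|\le1$. Also $\nu(R,s)=0$ for $s\ge z$. Thus $0\le\xi\le2$. Finally,

$$\int_0^\infty\xi=\|R'\|_F^2-\|R\|_F^2+z=z-d^2\le\tau z.\qquad\square$$

The lemma suggests comparing a step with the replacement of $z$ by two copies of $\tau z/2$. Accordingly, attach to each singular value of $R$ an infinite binary tree whose $2^\ell$ nodes at depth $\ell\ge0$ have weight $(\tau/2)^\ell\sigma_j^2(R)$. We call the union of these trees the *forest* of $R$. A node of weight $w$ and its descendants have total weight $w/(1-\tau)$.

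List the weights of the forest as $w_1\ge w_2\ge\cdots$, and define

$$V_k(R)=(1-\tau)\sum_{i>k}w_i,\qquad \Phi_t(R)=\sum_i\min\{w_i,t\}\quad(t\ge0).$$

Then $V_0(R)=\|R\|_F^2$ and

$$\Phi_t(R)=\sum_jG_t(\sigma_j^2(R)),\qquad G_t(z)=\sum_{\ell\ge0}\min\{2^\ell t,\tau^\ell z\}.$$

For any summable, nonincreasing, nonnegative sequence,

$$\sum_{i>k}w_i=\max_{t\ge0}\Big(\sum_i\min\{w_i,t\}-kt\Big),\tag{3.2}$$

with the maximum attained at $t=w_{k+1}$.

The next estimate for concave spectral sums is in the spirit of Rotfel'd's inequality [2].

**LEMMA 3.2.** *Every $\epsilon$-step satisfies*

$$\Phi_t(R')\le\Phi_t(R)-\min\{\|R\|^2,t\}\quad(t\ge0),\qquad V_{k-1}(R')\le V_k(R)\quad(k\ge1).$$

*Proof.* The function $G_t$ is Lipschitz, nondecreasing and concave, with $G_t(0)=0$. Therefore $\Phi_t(R)=\int_0^\infty\nu(R,s)G_t'(s)\,ds$, and $G_t'$ is nonnegative and nonincreasing. Under the constraints of Lemma 3.1, $\int\xi G_t'$ is largest when $\xi=2$ on $[0,\tau z/2]$. Thus

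$$\Phi_t(R')-\Phi_t(R)=-G_t(z)+\int_0^\infty\xi G_t'\le-G_t(z)+2G_t(\tau z/2)=-\min\{z,t\}.$$

Now $\Phi_t(R)-\min\{z,t\}=\sum_{i\ge2}\min\{w_i,t\}$, because $w_1=z$. Subtract $(k-1)t$ from both sides of the first inequality and maximize over $t$. By (3.2), this gives the second inequality. □

Unlike the Frobenius norm, the spectral norm of the residual can increase. The next lemma limits its growth. For $\epsilon\le1/3$, put

$$\gamma=\frac{\ln(1-2\epsilon^2)}{\ln(2\epsilon)}\in(0,1),\qquad\Gamma_k=\frac{(2k+2)^\gamma}{1-\tau}.$$

As $\epsilon\to0$ we have $\gamma\sim2\epsilon^2/\ln(1/\epsilon)$.

**LEMMA 3.3.** *If $\epsilon\le1/3$, every $\epsilon$-run satisfies $\|A_k\|^2\le\Gamma_k\|A_i\|^2$ for $0\le i\le k$.*

*Proof.* Since $\Gamma_k$ increases with $k$, it suffices to treat $i=0$. Let $p=1/\gamma>1$, so that $(1-\tau)^p=4\epsilon^2$. We use a sum that omits the largest singular value,

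$$\Psi(R)=\sum_{j\ge2}\sigma_j^{2p}(R).$$

Write one step as

$$R'=C+xr^T,\qquad C=(I-xx^T)R,\qquad r=R^Tx-dy.$$

Then $R'^TR'=C^TC+rr^T$, and $\|r\|^2=\|R^Tx\|^2-d^2\le\tau z$ with $z=\|R\|^2$. Put $\mu_j=\sigma_j^2(C)$ and $\lambda_j=\sigma_j^2(R')$.

Let $S=RR^T$, and let $\{q_j\}$ be an orthonormal basis of $x^\perp$ consisting of eigenvectors of $CC^T$. Jensen's inequality and $(x^Tu)^2\ge1-2\epsilon^2$ give

$$\sum_j\mu_j^p=\sum_j(q_j^TSq_j)^p\le\operatorname{tr}S^p-x^TS^px\le\Psi(R)+2\epsilon^2z^p.\tag{3.3}$$

Interlacing for a positive semidefinite rank-one update gives $\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\cdots$. The intervals $[\lambda_{j+1},\mu_j)$ are therefore disjoint. By comparing traces, their total length is $a=\lambda_1-\|r\|^2\ge0$. Since $ps^{p-1}$ increases with $s$,

$$\sum_j\mu_j^p-\Psi(R')=\sum_j\int_{\lambda_{j+1}}^{\mu_j}ps^{p-1}\,ds\ge a^p.\tag{3.4}$$

Let $z_i=\|A_i\|^2$, let $a_i$ be the value of $a$ at step $i$, and set $a_0=z_0$. We have shown that, for $1\le i\le k$,

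$$a_i^p\le\Psi(A_{i-1})-\Psi(A_i)+2\epsilon^2z_{i-1}^p,\qquad z_i\le a_i+\tau z_{i-1}.$$

By (3.1), $\Psi(A_0)-\Psi(A_k)\le\sum_{j=2}^{k+1}\sigma_j^{2p}\le kz_0^p$. Let $Z=(\sum_{i=0}^kz_i^p)^{1/p}$. Minkowski's inequality gives $(1-\tau)Z\le(\sum_{i=0}^ka_i^p)^{1/p}$, and so

$$4\epsilon^2Z^p\le\sum_{i=0}^ka_i^p\le(k+1)z_0^p+2\epsilon^2Z^p.$$

Hence $z_k^p\le Z^p\le(k+1)z_0^p/(2\epsilon^2)=(\Gamma_kz_0)^p$. □

We can now prove the main theorem. We set $\sigma_j=+\infty$ for $j\le0$, so that a bound involving such an index is vacuous.

**THEOREM 3.4.** *Let $A=A_0,\dots,A_k$ be an $\epsilon$-run with $0<\epsilon<1/\sqrt2$. Let $\Delta>0$, and define $H_k(\Delta)$ and $h$ by (1.2).*

*(a) In the Frobenius norm,*

$$\|A_k\|_F^2\le V_k(A)\le\sum_{j>k-h}\sigma_j^2+\Delta H_k(\Delta).\tag{3.5}$$

*Moreover, for all integers $\ell_j\ge0$ with $\sum_j(2^{\ell_j}-1)\le k$,*

$$V_k(A)\le\sum_j\tau^{\ell_j}\sigma_j^2.\tag{3.6}$$

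*(b) If $\epsilon\le1/3$, then for every $j\ge1$,*

$$\sigma_{k+j}^2\le\sigma_j^2(A_k)\le\Gamma_k\big(\sigma_{k+j-h}^2+\Delta\big).\tag{3.7}$$

*Proof.* (a) Lemma 3.2 gives

$$\|A_k\|_F^2=V_0(A_k)\le V_1(A_{k-1})\le\cdots\le V_k(A).$$

Delete from the $j$th tree all nodes of depth less than $\ell_j$. This removes at most $k$ nodes in all and leaves total weight $\sum_j\tau^{\ell_j}\sigma_j^2/(1-\tau)$. Deleting the $k$ heaviest nodes leaves no more, which proves (3.6).

For the second inequality in (3.5) we may assume $h\le k$. For $j\le k$, let $L_j$ be the least $\ell\ge1$ with $(\tau/2)^\ell\sigma_j^2\le\Delta$. The terms of (1.2) with $\ell<L_j$, and those with $\ell=L_j$, show respectively that

$$\sum_{j\le k}(2^{L_j}-2)\le h,\qquad\sum_{j\le k}\tau^{L_j}\sigma_j^2\le\Delta H_k(\Delta).$$

Take $\ell_j=L_j$ for $j\le k-h$ and $\ell_j=0$ otherwise. Then $\sum_j(2^{\ell_j}-1)\le(k-h)+h=k$, and (3.6) gives the claim.

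(b) The lower bound is (3.1). Let $z_i=\|A_i\|^2$, let $\xi_i$ be the function of Lemma 3.1 at step $i$, and put

$$\Xi(s)=\sum_{i=1}^k\xi_i(s)=\nu(A_k,s)-\nu(A,s)+\#\{0\le i<k:z_i>s\}.$$

Let $E\subset[0,\infty)$ be an interval of length $\Delta$, and set $t=2\Delta/\tau$. Lemma 3.1, Lemma 3.2 and (3.1), in that order, give

$$\int_E\Xi\le\tau\sum_{i<k}\min\{t,z_i\}\le\tau\big(\Phi_t(A)-\Phi_t(A_k)\big)\le\tau\sum_{i=1}^kG_t(\sigma_i^2)=\Delta H_k(\Delta).\tag{3.8}$$

We may assume $q=k+j-h\ge1$. We claim that

$$\min\{\sigma_j^2(A_k),z_0,\dots,z_{k-1}\}<\sigma_q^2+\Delta.\tag{3.9}$$

Otherwise, at every $s\in E=[\sigma_q^2,\sigma_q^2+\Delta)$ we have $\nu(A_k,s)\ge j$, $\nu(A,s)\le q-1$, and $z_i>s$ for all $i<k$. Then $\Xi\ge h+1>H_k(\Delta)$ on $E$, contradicting (3.8).

By Lemma 3.3, $\sigma_j^2(A_k)\le z_k\le\Gamma_kz_i$ for every $i<k$. As $\Gamma_k\ge1$, it follows that $\sigma_j^2(A_k)$ is at most $\Gamma_k$ times the left side of (3.9). □

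REMARK. The choice $\ell_1=\dots=\ell_k=1$ in (3.6) recovers the second-order bound described in Section 2. It already removes the first-order term from (1.1). The gain for large $k$ comes from taking $\ell_j>1$ for the large singular values.

## 4. Variations and consequences

**Self-correcting mechanism.** If $k\ge(2^\ell-1)r$, Theorem 3.4(a) gives

$$\|A_k\|_F^2\le\|A-\mathrm{best}_r(A)\|_F^2+\tau^\ell\,\|\mathrm{best}_r(A)\|_F^2.$$

Each time the number of steps is roughly doubled, the bound on the error left by the first $r$ singular values shrinks by another factor $\tau$. This is a quantitative form of the self-correction observed in [12, Section 4].

**Approximate singular vectors.** Only Lemma 3.3 uses the angles directly. Theorem 3.4(a) and inequality (3.9) hold for any unit vectors $x_i,y_i$ with $d_i^2\ge(1-\tau)\|A_{i-1}\|^2$. Under this condition, (3.9) with $j=1$ shows that the best iterate needs no factor $\Gamma_k$:

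$$\min_{i\le k}\|A_i\|^2\le\sigma_{k+1-h}^2+\Delta.$$

**Relative error bounds.** For singular values that decay at most polynomially, the growing coefficient $b_k$ disappears from the Frobenius bound.

**THEOREM 4.1.** *For every $\alpha>1/2$ there are $C,\epsilon_0>0$, depending only on $\alpha$, with the following property. Suppose that $N=\operatorname{rank}A\ge2k$ and that $j^\alpha\sigma_j$ is nondecreasing for $1\le j\le N$. Then every $\epsilon$-run with $\epsilon\le\epsilon_0$ satisfies*

$$\|A_k\|_F\le(1+C\epsilon^{1/\alpha})\,\|A-\mathrm{best}_k(A)\|_F$$

*and, in every unitarily invariant norm,*

$$|||A_k|||\le\sqrt{\Gamma_k}\,\big(1+C\epsilon^{2/(2\alpha+1)}\big)\,|||A-\mathrm{best}_k(A)|||.$$

*Proof.* The constant $C$ may change from line to line. Put $a=1/(2\alpha)<1$, and let $k\le q\le N$. For $i\le k$ we have $\sigma_i^2\le\sigma_q^2(q/i)^{1/a}$. For $B>0$,

$$\sum_{i\ge1}\min\{1,B(q/i)^{1/a}\}\le\int_0^\infty\min\{1,B(q/x)^{1/a}\}\,dx=\frac{qB^a}{1-a}.$$

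Apply this with $B=(\tau/2)^\ell\sigma_q^2/\Delta$ for each $\ell$. For small $\epsilon$ we obtain

$$H_k(\Delta)\le\frac q{1-a}\Big(\frac{\sigma_q^2}\Delta\Big)^a\sum_{\ell\ge1}\big(2(\tau/2)^a\big)^\ell\le Cq\Big(\frac{\epsilon^2\sigma_q^2}\Delta\Big)^a.\tag{4.1}$$

First take $q=k$ and $\Delta=\sigma_k^2$. Then $h\le H_k(\Delta)\le Ck\epsilon^{1/\alpha}\le k/2$. By (3.5),

$$\|A_k\|_F^2-\sum_{j>k}\sigma_j^2\le4^\alpha h\sigma_k^2+\sigma_k^2H_k(\Delta)\le C\epsilon^{1/\alpha}k\sigma_k^2.$$

Since $\sum_{j>k}\sigma_j^2\ge k\sigma_{2k}^2\ge4^{-\alpha}k\sigma_k^2$, the Frobenius bound follows.

Next put $b=2/(2\alpha+1)$ and $\delta=\epsilon^b$, so that $(\epsilon^2/\delta)^a=\delta$. For $j\le N-k$, take $q=k+j$ and $\Delta=\delta\sigma_q^2$. Then $h\le C\delta q$ and $\sigma_{q-h}\le(1-C\delta)^{-\alpha}\sigma_q$. Thus (3.7) gives

$$\sigma_j(A_k)\le\sqrt{\Gamma_k}\,(1+C\delta)\,\sigma_{k+j}\qquad(j\le N-k).\tag{4.2}$$

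The other nonzero singular values of $A_k$ have indices $j=N-k+i$ with $1\le i\le2k\le N$. By (4.1) with $q=N$, a sufficiently large constant multiple $\Delta$ of $\epsilon^2\sigma_N^2(N/i)^{2\alpha}$ gives $h<i$, and hence $\sigma_{k+j-h}=0$. Combining (3.7) with (4.2) at the index $N-k$, we get

$$\sigma_{N-k+i}(A_k)\le C\sqrt{\Gamma_k}\,\sigma_N\min\{1,\epsilon(N/i)^\alpha\}\le C\sqrt{\Gamma_k}\,\sigma_N\,\delta\,(N/i)^{\alpha b}.$$

Since $\alpha b<1$, these values sum to at most $C\sqrt{\Gamma_k}\,\delta N\sigma_N$. Also $N\sigma_N\le2\sum_{j>k}\sigma_j$. Together with (4.2), this yields

$$\sum_{j\le l}\sigma_j(A_k)\le\sqrt{\Gamma_k}\,(1+C\delta)\sum_{j\le l}\sigma_{k+j}\qquad\text{for all }l.$$

By Ky Fan's dominance theorem [2], an inequality between all these partial sums implies the same inequality in every unitarily invariant norm. □

## 5. Worst-case examples

We now test Theorem 3.4 against an arbitrary prescribed spectrum. Put

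$$\rho=\epsilon^2(1-\epsilon)^2\le1/16,\qquad\tau'=2\rho.$$

Let $V_k'$ and $H_k'$ be defined like $V_k$ and $H_k$, with $\tau'$ in place of $\tau$. Note that $\tau'/\tau\to1/2$ as $\epsilon\to0$. We need two constructions. In both, $c=\sqrt{1-s^2}$.

**LEMMA 5.1.** *For any list of nonzero singular values and any $k$, there are a matrix with that list and a truncation run of length $k$ with the following property. Each step replaces a largest squared singular value $z$ by two values that are at least $\rho z$, and keeps the other nonzero ones.*

*Proof.* We use induction on $k$, starting from a diagonal matrix. Let $s=\epsilon$ and $f=(c,s)^T$. Given a run, replace every $A_i$ by $A_i\otimes ff^T$ and every vector by its tensor product with $f$. The result is a truncation run with the same nonzero singular values.

Let $\{u,\sigma,v\}$ be a largest triplet of the last residual $R$ of the original run. Truncate $u\otimes f$ and $v\otimes f$ to get $x=u\otimes e_1$ and $y=v\otimes e_1$. Each discarded part has norm $\epsilon$, and $d=\sigma c^2$. The new residual is

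$$(R-u\sigma v^T)\otimes ff^T+u\sigma v^T\otimes\begin{bmatrix}0&cs\\cs&s^2\end{bmatrix}.$$

The two terms have orthogonal row spaces and orthogonal column spaces. The singular values of the $2\times2$ matrix are $s(\sqrt{4-3s^2}\pm s)/2$. Both are at least $s(1-s)$, because $\sqrt{4-3s^2}\ge2-s$. □

Regard each step in Lemma 5.1 as splitting a node of the forest with parameter $\tau'$. After $i$ steps, the nonzero squared singular values correspond to the leaves of a finite subforest with $i$ internal nodes. Each is at least the weight of its leaf.

**LEMMA 5.2.** *Let $\beta_1\ge\dots\ge\beta_l\ge\mu>0$, and let $\lambda\ge\mu$ satisfy $\lambda^2\le\mu^2+\epsilon^2(1-\epsilon^2)\sum_i\beta_i^2$. Assume that $l=1$ or $\beta_l\ge\lambda$. Then some matrix with nonzero singular values $\beta_1,\dots,\beta_l,\mu$ has a truncation run whose successive spectral norms are $\beta_1,\dots,\beta_l,\lambda$.*

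*Proof.* For $s\in[0,\epsilon]$, let $a$ be the $l$-fold tensor power of $(s,-c)^T$. Define $u_i$ by replacing its $i$th factor with $(c,s)^T$, and $x_i$ by replacing that factor with $(1,0)^T$. The vectors $a,u_1,\dots,u_l$ are orthonormal. The vector $x_i=cu_i+sa$ is a normalized truncation of $u_i$ with discarded norm $s$.

Start from $[\mu a,\beta_1u_1,\dots,\beta_lu_l]$. At step $i$ use $x_i$ and $y_i=e_{i+1}$. This changes only the column $\beta_iu_i$, which becomes $\beta_is(su_i-ca)$. Let $M_i$ consist of the first $i+1$ columns after $i$ steps. These are orthogonal to the remaining columns, and $\|M_i\|\le\|M_l\|$.

At $s=0$ we have $\|M_l\|=\mu$. In general,

$$\|M_l\|^2\ge\|a^TM_l\|^2=\mu^2+s^2c^2\sum_i\beta_i^2.$$

By continuity we can choose $s$ with $\|M_l\|=\lambda$. Under either assumption, $\|M_{i-1}\|\le\beta_i$ for all $i$. Hence every step starts from a largest singular triplet. □

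**THEOREM 5.3.** *Let $\sigma_1\ge\dots\ge\sigma_N>0$, $1\le k<N$ and $0<\epsilon<1/\sqrt2$. For each of the following inequalities, there are a matrix $A$ with exactly these nonzero singular values and a truncation run that satisfies it:*

$$\|A_k\|_F^2\ge V_k'(A),\tag{5.1}$$

$$\|A_k\|^2-\sigma_{k+1}^2\ge\frac12\inf_{\Delta>0}\big(\sigma_{k+1-g(\Delta)}^2+\Delta-\sigma_{k+1}^2\big),\qquad g(\Delta)=\Big\lfloor\frac{H_k'(\Delta)}{24}\Big\rfloor.\tag{5.2}$$

*Proof.* For (5.1), use Lemma 5.1. The weight of a leaf is $1-\tau'$ times the total weight of its infinite subtree. These subtrees contain all but $k$ nodes of the trees of $\sigma_1,\dots,\sigma_N$. Hence $\|A_k\|_F^2\ge V_k'(A)$.

For (5.2), let $\Delta$ now denote the right side of the inequality. It is finite, and we may assume it is positive. Put $g=g(\Delta)$ and $\lambda^2=\sigma_{k+1}^2+\Delta$. The infimum equals $2\Delta$, so $\sigma_{k+1-g}\ge\lambda$. Thus $r=\#\{j\ge1:\sigma_j\ge\lambda\}$ satisfies

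$$1\le k+1-r\le g.\tag{5.3}$$

We must construct a run with $\|A_k\|\ge\lambda$.

*Case 1: $\Delta<\rho\lambda^2$.* Here

$$\Delta<\frac{\rho}{1-\rho}\,\sigma_{k+1}^2\le\epsilon^2(1-\epsilon^2)\sigma_k^2.$$

Apply Lemma 5.2 with $l=1$, $\beta_1=\sigma_k$ and $\mu=\sigma_{k+1}$. Take the direct sum of that matrix with a diagonal matrix carrying the other singular values. Perform $k-1$ exact steps, and then the step of the lemma.

*Case 2: $\Delta\ge\rho\lambda^2$.* Say that a run has *lifetime* at least $M$ if its residuals numbered $0,\dots,M-1$ have norm at least $\lambda$. Lifetimes add under direct sums. To see this, continue the run of each block by exact steps, and always advance a block of largest norm. After fewer steps than the sum of the lifetimes, some block still has norm at least $\lambda$. It therefore suffices to find blocks of total lifetime at least $k+1$.

For $j\le r$, let $L_j\ge0$ be the largest integer with $\rho^{L_j}\sigma_j^2\ge\lambda^2$. Then $\rho^{L_j+2}\sigma_j^2<\Delta$. Define

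$$\omega_j=\min\{1,\rho\sigma_j^2/\Delta\},\qquad S=\sum_{j\le r}(2^{L_j+1}-2),\qquad\Omega=\sum_{j\le r,\ L_j=0}\omega_j.$$

The contribution of $j$ to $H_k'(\Delta)$ is $\eta_j=\sum_{\ell\ge1}2^\ell\min\{1,\rho^\ell\sigma_j^2/\Delta\}$. Summing geometric series of ratio $2\rho\le1/2$ gives the following bounds.

- If $r<j\le k$, then $\rho\sigma_j^2<\Delta$, so $\eta_j\le4$.
- If $j\le r$ and $L_j=0$, then $\rho^2\sigma_j^2/\Delta\le\omega_j$, so $\eta_j\le2\omega_j+8\omega_j$.
- If $j\le r$ and $L_j\ge1$, then $\eta_j\le(2^{L_j+2}-2)+2^{L_j+3}\le11(2^{L_j+1}-2)$.

With (5.3), these give $24g\le H_k'(\Delta)\le4g+10\Omega+11S$. Since $S$ and $g$ are integers, $S+\lfloor\Omega/2\rfloor\ge g$.

For each $j$ with $L_j\ge1$, apply Lemma 5.1 to the single value $\sigma_j$. As long as fewer than $2^{L_j+1}-1$ steps have been made, there is a leaf of depth at most $L_j$. This gives a block of lifetime at least $2^{L_j+1}-1$.

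From the indices with $L_j=0$, greedily form $\lfloor\Omega/2\rfloor$ disjoint groups, each with $\sum\omega_j\in[1,2)$. Assign to as many groups as possible a distinct member $\mu$ of the list $\sigma_{r+1},\dots,\sigma_{k+1}$. For each such group,

$$\mu^2+\epsilon^2(1-\epsilon^2)\sum\sigma_j^2\ge\sigma_{k+1}^2+\rho\sum\sigma_j^2\ge\lambda^2.$$

Lemma 5.2 gives a block whose lifetime is at least the size of the group plus one.

Use each remaining singular value as a $1\times1$ block. By (5.3), the total lifetime is at least

$$r+S+\min\{\lfloor\Omega/2\rfloor,\,k+1-r\}\ge k+1.\qquad\square$$

So for every spectrum the worst squared Frobenius error lies between $V_k'(A)$ and $V_k(A)$. For $\epsilon\le1/3$, the spectral norm case of (3.7), apart from $\Gamma_k$, is attained up to absolute constants in $\tau$, in $H_k$, and in the excess over $\sigma_{k+1}^2$.

EXAMPLE. Let $\alpha>1/2$, $k=\lceil\epsilon^{-2}\rceil$ and $\sigma_j=j^{-\alpha}$ for $j\le N=2k$. Take $\epsilon$ small, so that $\Gamma_k=1+O(\epsilon^2)$, and write $c_\alpha$ for positive constants depending only on $\alpha$. For $\delta\ge\rho$, the terms with $\ell=1$ give

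$$H_k'(\delta\sigma_{k+1}^2)\ge2\big\lfloor k(\rho/\delta)^{1/(2\alpha)}\big\rfloor.$$

Using $t=\sigma_{k+1}^2$ in (3.2), we obtain

$$V_k'(A)\ge\sum_{j>k}\sigma_j^2+(1-\tau')\,\sigma_{k+1}^2H_k'(\sigma_{k+1}^2)\ge(1+c_\alpha\epsilon^{1/\alpha})\sum_{j>k}\sigma_j^2.$$

Now let $\delta=\epsilon^{2/(2\alpha+1)}$. In (5.2), either $\Delta\ge\delta\sigma_{k+1}^2$, or $g(\Delta)\ge c_\alpha\delta k$ and hence $\sigma_{k+1-g(\Delta)}^2\ge(1+c_\alpha\delta)\sigma_{k+1}^2$. So some truncation run has $\|A_k\|^2\ge(1+c_\alpha\delta)\sigma_{k+1}^2$. Neither exponent of $\epsilon$ in Theorem 4.1 can be increased.

It remains to examine $\Gamma_k$. The next construction uses general $\epsilon$-steps, and we do not claim that it is a truncation run.

**THEOREM 5.4.** *For $0<\epsilon\le1/3$ and $k\ge1$, there is an $\epsilon$-run starting from the identity matrix of order $2k$ with*

$$\|A_k\|^2\ge(1+\epsilon^2/9)^L,\qquad L=\Big\lfloor\frac{\ln k}{\ln(5/\epsilon^2)}\Big\rfloor.$$

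*Proof.* Let $s=\sin\phi=\epsilon/2$, $c=\cos\phi$ and $\kappa=s^2c^2/2\ge\epsilon^2/9$. In this proof, a "value" is a squared singular value.

*One step.* Suppose that the residual has largest value $z$ and two further values $\mu$ and $1$, with $1\le\mu\le z$. In the corresponding singular bases we work on the block $R=\operatorname{diag}(\sqrt z,\sqrt\mu,1)$. For $\theta\in[0,\phi]$, set

$$x=(\cos\theta,\sin\theta,0)^T,\quad x_\perp=(-\sin\theta,\cos\theta,0)^T,\quad w=R^Tx,\quad q=R^Tx_\perp.$$

Then $\mu':=\|q\|^2=\mu+(z-\mu)\sin^2\theta\le z$. Let $f$ be a unit vector orthogonal to $q$ and $e_3$. The determinant of the leading $2\times2$ block gives $(w^Tf)^2=z\mu/\mu'\ge1$.

Let $r=s(w^Tf)(sf+ce_3)$, the orthogonal projection of $w$ on $sf+ce_3$. Take $y=(w-r)/\|w-r\|$, so that $dy=w-r$. We have $\angle(y,w)\le\phi$ and $\angle(w,e_1)\le\theta$. The left side of (2.1) is therefore at most $5s^2\le2\epsilon^2$.

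In the left basis $x,x_\perp,e_3$, the new block has rows $r^T,q^T,e_3^T$. Since $q$ is orthogonal to $r$ and $e_3$, one new value is $\mu'$. The other two are the two largest eigenvalues of $e_3e_3^T+rr^T$. The larger is at least $1+(r^Te_3)^2\ge1+2\kappa$. The smaller is at most $1$, by interlacing.

*One stage.* Let $J=\lceil s^{-2}\rceil$ and $K=J+3\le5/\epsilon^2$. Suppose that the largest value is $1$, with multiplicity at least $KM$. A first step with $z=\mu=1$ uses up two copies of $1$ and creates a value at least $1+2\kappa$.

Each further step uses up one copy of $1$ and renews this large value. With $\theta=\phi$ it also raises a chosen $\mu\in[1,1+\kappa]$ by at least $\kappa s^2$. So at most $J$ steps, the last with a suitably reduced $\theta$, raise a copy of $1$ to exactly $1+\kappa$. Do this for $M$ copies. Then remove the single value above $1+\kappa$ by an exact step.

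The stage needs at most $2+M(J+1)\le KM$ copies of $1$ and at most $2+MJ\le(K-1)M$ steps. At its end the largest value is $1+\kappa$, with multiplicity $M$.

*Iteration.* Rescale and repeat with $M=K^{L-1},\dots,K,1$. This needs $K^L\le k$ initial copies and fewer than $K^L$ steps, and it ends with largest value $(1+\kappa)^L$. Precede it by enough exact steps to make the total number of steps $k$. □

REMARK. For the identity matrix, $\Delta=\tau/(1-\tau)$ gives $h\le k$, and (3.7) reads $\|A_k\|^2\le\Gamma_k/(1-\tau)$. Thus for $\epsilon$-runs $\Gamma_k$ cannot be replaced by a constant, and the order $\epsilon^2/\ln(1/\epsilon)$ of its exponent is correct. The identity satisfies the hypothesis of Theorem 4.1, so the same conclusion applies there.

## 6. Concluding remarks

We have replaced (1.1) by a bound that accounts for self-correction and, for $\epsilon\le1/3$, extended the analysis to every singular value of the residual. Three questions remain.

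1. The matrices of Theorem 5.3 may be exponentially large, and the discarded entries need not be the smallest ones. Better bounds may hold in moderate dimensions, or for the schemes of [12] that sort the entries by magnitude.
2. We do not know whether $\Gamma_k$ must grow with $k$ for truncation runs.
3. Like (1.1), our bounds are stated in terms of the tolerance. They do not compare SLRA with the best factorization having a prescribed number of nonzeros.
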